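\documentclass[12pt,reqno]{article}

\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\LIM}{LIM}
\DeclareMathOperator{\law}{law}
\def\bn{{\mathbb N}}
\def\br{{\mathbb R}}
\def\cF{{\mathcal F}}
\def\cG{{\mathcal G}}
\def\cM{{\mathcal M}}
\def\cT{{\mathcal T}}
\def\1{\mathbf{1}}
\def\e{\varepsilon}
\def\<{\langle}
\def\>{\rangle}

\begin{document}

\begin{center}
{\Large\bf The weak fixed point property separates total asymptotically
nonexpansive mappings from asymptotically nonexpansive ones}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
For every concave gauge $\psi$ with $\psi(t)/t\to\infty$ as $t\to0$ we
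construct a separable nonreflexive Banach space $X_\psi$ with the following
property. Given a gauge $\phi$, all self-mappings of nonempty weakly compact
convex subsets of $X_\psi$ which satisfy
$\|T^nx-T^ny\|\le\|x-y\|+\mu_n\phi(\|x-y\|)$, with $\mu_n\to0$, have fixed
points if and only if $\liminf_{t\to0}\phi(t)/\psi(t)=0$. In particular,
$X_\psi$ has the weak fixed point property for asymptotically nonexpansive
mappings, and fails it for uniformly continuous total asymptotically
nonexpansive mappings. It follows that, for concave gauges $\phi$ and $\psi$,
the weak fixed point property for $\phi$ implies the one for $\psi$ in all
Banach spaces only in the trivial case where $\psi=O(\phi)$ at the origin.
\vskip 0.3cm \noindent {\it Mathematics Subject Classification}: 47H10; 47H09;
46B20; 46E30
\end{abstract}

\section{Introduction}

In what follows $X$ is a real Banach space and $K$ is a nonempty bounded
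convex subset of $X$. By a \emph{gauge} we mean a continuous strictly
increasing function $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$.

\begin{definition}
We call $T:K\to K$
\begin{itemize}
\item[(i)] \emph{asymptotically nonexpansive} \cite{GK}, if
$\|T^nx-T^ny\|\le(1+\mu_n)\|x-y\|$ for all $x,y\in K$ and $n\ge1$, where
$0\le\mu_n\to0$;
\item[(ii)] \emph{total asymptotically nonexpansive} \cite{ACZ}, if
\begin{equation}\label{tan}
\|T^nx-T^ny\|\le\|x-y\|+\mu_n\phi(\|x-y\|)+\lambda_n,\qquad x,y\in K,\ n\ge1,
\end{equation}
for some gauge $\phi$ and some nonnegative null sequences $\{\mu_n\}$,
$\{\lambda_n\}$;
\item[(iii)] a mapping of \emph{class $\cT_\phi$}, if \eqref{tan} holds with
the given gauge $\phi$ and with $\lambda_n=0$.
\end{itemize}
The space $X$ has the \emph{weak fixed point property} for a class of mappings
if each self-mapping of a nonempty weakly compact convex subset of $X$ which
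belongs to the class has a fixed point.
\end{definition}

\begin{remark}
Since $K$ is bounded, condition (ii) is equivalent to
\begin{equation}\label{sigma}
\|T^nx-T^ny\|\le\|x-y\|+\sigma_n,\qquad x,y\in K,\ n\ge1,
\end{equation}
with a nonincreasing null sequence $\{\sigma_n\}$. The continuous mappings with
this property are the asymptotically nonexpansive mappings in the intermediate
sense of Bruck, Kuczumow and Reich \cite{BKR}. So the gauge carries information
only when $\lambda_n=0$. For $\phi(t)=t$ the class $\cT_\phi$ is the class (i).
The classes $\cT_\phi$ together exhaust the uniformly continuous mappings in
(ii), by Lemma \ref{gauges} below.
\end{remark}

Total asymptotically nonexpansive mappings were introduced by Alber, Chidume
and Zegeye \cite{ACZ} in order to treat several classes at once. Mukhamedov and
Saburov \cite{MS} proved strong convergence theorems for finite families of
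such mappings with a common fixed point. They also addressed the question of
whether the new class is really larger than the class (i). Their first example
is a mapping on a subset of $\br\times\ell_1$ which is of class $\cT_\phi$ for
$\phi(t)=t+\sqrt t$ and is not asymptotically nonexpansive. The examples in
\cite{MS} have fixed points, however. They leave open whether the larger class
behaves differently as far as fixed points are concerned.

The standard existence theorems show no difference. In uniformly convex spaces,
Goebel and Kirk \cite{GK} found fixed points of asymptotically nonexpansive
self-mappings of bounded closed convex sets, and Kirk \cite{Kirk} extended this
to a class containing all continuous mappings with \eqref{sigma}. Both classes
are also covered in nearly uniformly convex spaces \cite{Xu} and in spaces with
uniform normal structure \cite{KX,LS}; see \cite{DL,BdS} for recent work.
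Wi\'snicki \cite{W} proved that the \emph{super} fixed point properties for
nonexpansive mappings and for asymptotically nonexpansive mappings in the
intermediate sense are equivalent. With the theorem on nonexpansive mappings in
reflexive spaces in the recent preprint \cite{OAI}, this covers both classes in
every superreflexive space. We have not found in the literature a space in
which the weak fixed point property holds for the class (i) and fails for the
continuous mappings in (ii).

We shall construct such spaces. The mapping without fixed points will be a
variant of Alspach's isometry \cite{A}. Let $\Omega=[0,1]^{\bn}$, with points
$u=(u_1,u_2,\dots)$, let $P$ be the product of Lebesgue measures, and write
$L_p=L_p(\Omega,P)$.

\medskip
{\bf Example 1.} Put
$$B=\Big\{f\in L_1:\ |f|\le\tfrac12,\ \int f\,dP=0\Big\}.$$
Given positive integers $M_1\le M_2\le\cdots$, let $j(i)=i+M_{i+1}$ and
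$Ju=(u_{j(1)},u_{j(2)},\dots)$. Define
\begin{equation}\label{example}
(Tf)(u)=\begin{cases}\ \ 1/2,&\text{if } u_{M_1}<f(Ju)+1/2,\\
-1/2,&\text{otherwise.}\end{cases}
\end{equation}
The transformation $J$ preserves $P$, and $Ju$ does not involve $u_{M_1}$.
Integrating first in $u_{M_1}$, we see that $T(B)\subset B$ and
\begin{equation}\label{isometry}
\|Tf-Tg\|_1=\|f-g\|_1,\qquad f,g\in B.
\end{equation}
If $|f|=1/2$, then $Tf=f\circ J$. Hence $T^nf=(Tf)\circ J^{n-1}$ for every
$f\in B$. This function depends only on the $u_i$ with $i\ge i_n$, where
$i_1=M_1$ and $i_{n+1}=j(i_n)$. By induction $i_n\ge\max\{n,M_n\}$. A fixed
point of $T$ would therefore be constant, by the zero--one law, and so equal to
$0$. Since $|T0|=1/2$, the mapping $T$ has no fixed point.

\medskip
The purpose of this paper is to determine exactly how the weak fixed point
property depends on the gauge. Let $\psi$ be a concave gauge with
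\begin{equation}\label{superlinear}
\lim_{t\to0}\frac{\psi(t)}t=\infty .
\end{equation}
We define a separable Banach space $X_\psi\subset L_1$ in which $B$ is weakly
compact and \eqref{example} is of class $\cT_\psi$. The main difficulty is to
show that no mapping with a better modulus of continuity can take its place, on
any weakly compact convex set. This is done in Theorem \ref{existence}. As a
result (Theorem \ref{criterion}), $X_\psi$ has the weak fixed point property
for $\cT_\phi$ if and only if
$$\liminf_{t\to0}\frac{\phi(t)}{\psi(t)}=0 .$$
For instance, when $\psi(t)=\sqrt t$, the property holds for asymptotically
nonexpansive mappings and for all gauges $t^\alpha$ with $\alpha>1/2$, and it
fails for the gauge $t+\sqrt t$ of \cite{MS}. Theorem \ref{classification}
deduces that, for concave gauges, the only implications between these
properties which hold in all Banach spaces come from inclusions of the classes.

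The proof shows that a mapping in $X_\psi$ with \eqref{sigma}, a continuous
iterate and no fixed point must imitate Example 1 (Propositions
\ref{asymptotic}--\ref{switching}). A covariance estimate (Lemma
\ref{covariance}) then shows that this is impossible when the iterates are too
regular. We use several known ideas. Lemma \ref{diametral} adapts the
Goebel--Karlovitz lemma \cite{G,Kar}, with filters in place of the
asymptotically invariant sets of Xu \cite{Xu}. The use of metric midpoints in
$L_1$ in fixed point theory goes back to Maurey \cite{Mau}. Lemma
\ref{covariance} is in the spirit of the concentration inequality on Hamming
graphs of Kalton and Randrianarivony \cite{KR}. Telescoping along nested convex
combinations also occurs, in a different form, in \cite{OAI}.

\section{Preliminaries}

For a mapping $W:K\to K$ we put
$$\omega_W(t)=\sup\{\|Wx-Wy\|:\ x,y\in K,\ \|x-y\|\le t\}.$$
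Since $K$ is convex, $\omega_W(ct)\le\lceil c\rceil\,\omega_W(t)$ for $c>0$.
The first lemma explains why it is enough to consider concave gauges.

\begin{lemma}\label{gauges}
\begin{itemize}
\item[(i)] For every gauge $\phi$, either $\cT_\phi$ is the class of
nonexpansive mappings, or $\cT_\phi=\cT_{\hat\phi}$ for a concave gauge
$\hat\phi$.
\item[(ii)] Every uniformly continuous mapping with \eqref{sigma} belongs to
some class $\cT_\phi$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The function $\hat\phi(t)=\inf_{0<s\le1}\phi(s)(1+t/s)$ is concave, and
$\hat\phi\le2\phi$ on $[0,1]$. Let $T$ be of class $\cT_\phi$. Cutting a
segment of length $t$ into $\lceil t/s\rceil$ equal pieces, we see that $\phi$
may be replaced by $\hat\phi$ in \eqref{tan}. Put
$c=\inf_{0<s\le1}\phi(s)/s$. If $c=0$, then $\hat\phi=0$ and $T$ is
nonexpansive. If $c>0$, then $\hat\phi(t)-ct$ is nondecreasing, so $\hat\phi$
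is a gauge. On each bounded interval it is at most a multiple of $\phi$, and
the two classes coincide.

(ii) Let $\eta(t)$ be the supremum of $\|T^nx-T^ny\|-\|x-y\|$ over all $n\ge1$
and all $x,y\in K$ with $\|x-y\|\le t$. Each $T^n$ is uniformly continuous and
$\sigma_n\to0$, so $\eta(t)\to0$ as $t\to0$. Take $\mu_n=\sqrt{\sigma_n}$ and
$\phi(t)=t+\int_1^2\sqrt{\eta(st)}\,ds$.
\end{proof}

Now fix a concave gauge $\psi$ satisfying \eqref{superlinear}. Our statements
do not change when $\psi$ is multiplied by a positive constant, so we assume
$\psi(1)=1$. Let $\beta_k$ be the slope of the chord of $\psi$ over
$[2^{-k-1},2^{-k}]$, and put $c_0=\beta_0$ and $c_k=\beta_k-\beta_{k-1}\ge0$
for $k\ge1$. The sum in the next formula is the piecewise linear interpolant of
$\psi$ at the points $2^{-k}$. Hence
\begin{equation}\label{interp}
\frac12\psi(t)\le\sum_{k=0}^\infty c_k\min\{t,2^{-k}\}\le\psi(t),\qquad
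0\le t\le1 .
\end{equation}
Write $\<f,g\>=\int fg\,dP$. For $f\in L_1$ and $0<t\le1$ define
$$
\|f\|_{(t)}=\sup\{\<f,g\>:\ |g|\le1,\ \|g\|_1\le t\},\qquad
\|f\|_\psi=\sum_{k=0}^\infty c_k\|f\|_{(2^{-k})}.
$$
Thus $\|f\|_{(t)}\le\|f\|_1$, and $\|\cdot\|_\psi$ is a classical Lorentz norm.

Let $E_N$ be the conditional expectation with respect to $u_1,\dots,u_N$, let
$E^N$ be the one with respect to $u_{N+1},u_{N+2},\dots$, and put
$Q_Nf=f-E^Nf$. By the martingale convergence theorems, $E_Nf\to f$ and
$E^Nf\to\int f\,dP$ in $L_1$. Set
\begin{equation}\label{norm}
\begin{gathered}
S(f)=\sum_{N=1}^\infty2^{-N}\|Q_Nf\|_\psi,\\
\|f\|^2=\|f\|_1^2+\sum_{N=1}^\infty4^{-N}\|Q_Nf\|_1^2+S(f)^2 .
\end{gathered}
\end{equation}
The functional $\|\cdot\|$ is lower semicontinuous on $L_1$ and dominates
$\|\cdot\|_1$. So the functions on which it is finite form a Banach space. This
space contains $L_\infty$ by the next lemma. We let $X_\psi$ be the closure in
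it of the bounded functions with integral zero.

\begin{lemma}\label{space}
\begin{itemize}
\item[(i)] If $|f|\le1$ and $f$ depends only on the $u_i$ with $i\ge M$, then
$$\|f\|\le\|f\|_1+2^{3-M}\psi(\|f\|_1).$$
\item[(ii)] If $f\in X_\psi$ and $0<t\le1$, then
$$\|Q_Nf\|_{(t)}\le2^{N+1}\frac{t}{\psi(t)}\|f\|.$$
\item[(iii)] The space $X_\psi$ is separable, and $B$ is weakly compact in it.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $s=\|f\|_1$, so that $s\le\psi(s)$. If $|g|\le1$ and $\|g\|_1\le s$,
then $\|g\|_{(t)}\le\min\{s,t\}$, and \eqref{interp} gives
$\|g\|_\psi\le\psi(s)$. Applying this to $f$ and $E^Nf$, we get
$\|Q_Nf\|_1+\|Q_Nf\|_\psi\le4\psi(s)$. Since $Q_Nf=0$ for $N<M$, we obtain
$\|f\|\le s+4\psi(s)\sum_{N\ge M}2^{-N}$.

(ii) Multiplying the test function by $\min\{1,s/t\}$ shows that
$\|g\|_{(s)}\ge\min\{1,s/t\}\|g\|_{(t)}$. By \eqref{interp},
$\|g\|_\psi\ge\frac{\psi(t)}{2t}\|g\|_{(t)}$. It remains to note that
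$\|Q_Nf\|_\psi\le2^N\|f\|$.

(iii) By (i) with $M=1$, the norms $\|\cdot\|$ and $\|\cdot\|_1$ induce the same
topology on $B$. So $B$ is separable, and so is its closed span $X_\psi$. A
closed half-space of $X_\psi$ meets $B$ in a convex set which is closed, and
hence weakly closed, in $L_1$. Thus the identity of $B$ is continuous from the
weak topology of $L_1$, in which $B$ is compact, to the weak topology of
$X_\psi$.
\end{proof}

Finally, we recall some standard facts. A \emph{mean} on a set is a positive
linear functional $m$ on the space of all bounded real functions on that set,
with $m(1)=1$. We write it as an integral, and we put $m(F)=m(\1_F)$. Means
satisfy the Cauchy--Schwarz inequality.

If $\Theta$ takes its values in a weakly compact convex subset of a Banach
space, there is a unique vector $\int\Theta\,dm$ with
$x^*(\int\Theta\,dm)=\int x^*\circ\Theta\,dm$ for all continuous linear
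functionals $x^*$. This vector lies in the closed convex hull of $\Theta(F)$
whenever $m(F)=1$. The integral commutes with bounded linear operators, and
$q(\int\Theta\,dm)\le\int q\circ\Theta\,dm$ for every continuous seminorm $q$.
All this applies to mappings into the unit ball of $L_\infty$, which is weakly
compact in $L_1$. On that ball the weak topology of $L_1$ agrees with the
weak$^*$ topology, so such integrals commute with $\<f,\cdot\>$ for every
$f\in L_1$.

We fix a Banach limit $\LIM$, that is, a shift invariant mean on $\bn$.

\section{Main results}

Until Theorem \ref{existence}, the set $K$ is weakly compact and convex, and
$T:K\to K$ satisfies \eqref{sigma}. We begin with a substitute for minimal
invariant sets, which is available in any Banach space.

Call a proper filter $\cF$ on $K$ a \emph{$T$-filter} if it has a base of
closed convex sets and if for every $F\in\cF$ there is $F'\in\cF$ such that
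$T^n(F')\subset F$ for all large $n$. The filter $\{K\}$ is a $T$-filter, and
so is the union of a chain of $T$-filters. By Zorn's lemma we may fix a maximal
$T$-filter $\cF$. The set $K_0=\bigcap_{F\in\cF}F$ is nonempty, by weak
compactness. A function which has a limit along $\cF$ is equal to that limit on
$K_0$.

Let $\cG$ be the filter generated by the sets $\bigcup_{n\ge k}T^n(F)$, where
$F\in\cF$ and $k\ge1$. Then $\cG\supset\cF$, and the image of $\cG$ under each
$T^n$ is $\cG$. Put
$$r(y)=\limsup_{z\to\cF}\|z-y\|,\qquad y\in K .$$

Let $\cM$ be the set of all means $m$ on $K$ such that $m(F)=1$ for $F\in\cF$
and $\int g\circ T\,dm=\int g\,dm$ for every bounded $g$. It contains the mean
$g\mapsto\LIM_ng(T^ny)$ for each $y\in K_0$. If $m\in\cM$, then
$\int z\,dm(z)\in K_0$. Also $m(G)=1$ for $G\in\cG$, because
$m(T^n(F))\ge m(F)$.

\begin{lemma}\label{diametral}
There is a number $d\ge0$ such that, for every $m\in\cM$,
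$$\lim_{y\to\cF}r(y)=\lim_{y\to\cF}\int\|z-y\|\,dm(z)=d .$$
\end{lemma}

\begin{proof}
First let $g$ be a bounded continuous convex function on $K$ with
\begin{equation}\label{subinvariant}
g(T^ny)\le g(y)+\sigma_n,\qquad y\in K,\ n\ge1 .
\end{equation}
Put $s=\liminf_{\cF}g$. The sets $F\cap\{g\le s+\e\}$, with $F\in\cF$ and
$\e>0$, are nonempty. They generate a $T$-filter, since for suitable
$F'\in\cF$ and all large $n$ the mapping $T^n$ sends $F'\cap\{g\le s+\e/2\}$
into $F\cap\{g\le s+\e\}$. By maximality this filter is $\cF$. Hence
$\lim_\cF g$ exists.

The closed convex hulls of the members of $\cG$ generate a filter which
contains $\cF$. It is a $T$-filter by the definition of $\cG$, and so it equals
$\cF$. Consequently $r(y)=\limsup_{z\to\cG}\|z-y\|$, and
$$r(T^ny)=\limsup_{z\to\cG}\|T^nz-T^ny\|\le r(y)+\sigma_n .$$
By the first paragraph, $d=\lim_\cF r$ exists.

For $m\in\cM$, the function $g(y)=\int\|z-y\|\,dm(z)$ satisfies
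\eqref{subinvariant} by the invariance of $m$. So it has a limit $s$ along
$\cF$, and $s\le d$ because $g\le r$. The point $b=\int z\,dm(z)$ lies in $K_0$
and satisfies $\|b-y\|\le g(y)$ for all $y$. Therefore $d=r(b)\le s$.
\end{proof}

From now on $K\subset X_\psi$. Translating $K$ and conjugating $T$ by the
translation, we assume that $0\in K_0$. The following estimate is the place
where the gauge enters.

\begin{lemma}\label{covariance}
Let $W:K\to K$ satisfy $\liminf_{t\to0}\omega_W(t)/\psi(t)=0$, and let
$N\ge1$ and $\ell,\e>0$. Then there is $m\in\cM$ such that, with
$\overline W=\int W\,dm$,
\begin{equation}\label{cov}
\Big|\int\big\<Q_N(Wz-\overline W),\,H(T^nz)\big\>\,dm(z)\Big|<\e
\end{equation}
for every $n\ge0$ and every $H:K\to L_\infty$ satisfying $|H(x)|\le1$ and
$\|H(x)-H(y)\|_1\le\ell\|x-y\|$ for all $x,y\in K$.
\end{lemma}

\begin{proof}
Let $D>0$ be a bound for the norm on $K$. Fix an integer $L\ge1$, and put
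$a_i=(L-i)/(L-i+1)$ for $1\le i\le L$. Then $a_L=0$ and
$$a_1\cdots a_{i-1}(1-a_i)=\frac1L .$$
Take any $m_L\in\cM$, and define means $m_{L-1},\dots,m_0$ by
$$\int g\,dm_{i-1}=\LIM_{k}\int g\big(T^k(a_iz)\big)\,dm_i(z).$$
They are $T$-invariant, since $\LIM$ is shift invariant. They belong to $\cM$,
since $\cF$ is a $T$-filter whose convex members are stable under
$z\mapsto a_iz$. We shall see that $m=m_0$ works for a suitable $L$.

Choose $k_0$ with $\sigma_{k_0}\le D/L^2$. Given $k_1,\dots,k_L\ge k_0$, let
$V_0$ be the identity and put $V_iz=V_{i-1}(T^{k_i}(a_iz))$. We apply
\eqref{sigma} $i$ times, combining $T^n$ with the outermost power $T^{k_1}$.
For $n\ge0$ and $z\in K$ this gives
\begin{equation}\label{delete}
\|T^nV_iz-T^nV_{i-1}T^{k_i}z\|
\le a_1\cdots a_{i-1}(1-a_i)D+i\sigma_{k_0}\le\frac{2D}L .
\end{equation}
For $0\le i\le L$ define the following functions of $k_1,\dots,k_i$:
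$$w_i=\int W(V_iz)\,dm_i(z),\qquad h_i=\int H(T^nV_iz)\,dm_i(z).$$
By the definition of the means,
\begin{equation}\label{martingale}
w_{i-1}=\LIM_{k_i}w_i,\qquad h_{i-1}=\LIM_{k_i}h_i .
\end{equation}
By \eqref{delete} with $n=0$, the vector $w_i$ is within $\omega_W(2D/L)$ of
$$\int W(V_{i-1}T^{k_i}z)\,dm_i(z)=\int W(V_{i-1}z)\,dm_i(z).$$
The last vector does not depend on $k_i$. By \eqref{martingale}, $w_{i-1}$ is
within the same distance of it. The same argument, with the given $n$ in
\eqref{delete}, applies to $h_i$. Thus
$$
\|w_i-w_{i-1}\|\le2\omega_W\Big(\frac{2D}L\Big),\qquad\|h_i-h_{i-1}\|_1\le\frac{4\ell D}L,\qquad |h_i-h_{i-1}|\le2 .
$$
With $c=2+4\ell D$, the function $(h_i-h_{i-1})/c$ is a test function for
$\|\cdot\|_{(1/L)}$. Lemma \ref{space}(ii) gives
\begin{equation}\label{increment}
\big|\<Q_N(w_i-w_{i-1}),h_i-h_{i-1}\>\big|
\le2^{N+2}c\,\frac{\omega_W(2D/L)}{L\,\psi(1/L)} .
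\end{equation}
On the other hand, \eqref{martingale} and bilinearity yield
$$\LIM_{k_i}\<Q_Nw_i,h_i\>=\<Q_Nw_{i-1},h_{i-1}\>
+\LIM_{k_i}\<Q_N(w_i-w_{i-1}),h_i-h_{i-1}\>.$$
Since $a_L=0$, the mapping $V_L$ is constant, and therefore
$$\LIM_{k_1}\cdots\LIM_{k_L}\<Q_Nw_L,h_L\>=\int\<Q_NWz,H(T^nz)\>\,dm(z).$$
Also $\<Q_Nw_0,h_0\>=\int\<Q_N\overline W,H(T^nz)\>\,dm(z)$. Summing
\eqref{increment} over $i$, we find that the left side of \eqref{cov} is at
most
$$2^{N+2}c\,\frac{\omega_W(2D/L)}{\psi(1/L)} .$$
If $0<t\le1$ and $L=\lceil1/t\rceil$, then $t/2\le1/L\le t$, and the last
fraction is at most $2\lceil2D\rceil\omega_W(t)/\psi(t)$. By hypothesis it can
be made arbitrarily small.
\end{proof}

The next three propositions use no property of $T$ other than \eqref{sigma}.
The first says that, along $\cF$, only the first term of the norm \eqref{norm}
survives.

\begin{proposition}\label{asymptotic}
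\begin{itemize}
\item[(i)] $\lim_{y\to\cF}\|Q_Ny\|_1=0$ for every $N$, and $\cF$ converges
weakly to $0$.
\item[(ii)] $\lim_{z\to\cG}\|z\|_1=d$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $q$ be either $S$ or one of the seminorms $2^{-N}\|Q_N\cdot\|_1$. The square
of every seminorm is convex, so \eqref{norm} implies
$$\frac14\big(q(x)-q(x')\big)^2\le
\frac{\|x\|^2+\|x'\|^2}2-\Big\|\frac{x+x'}2\Big\|^2 .$$
Let $m\in\cM$ and $b\in K_0$. Put $x=z-y$ and $x'=z-b$, and integrate in $z$.
The integral of the right side is at most
$$\frac{r(y)^2+d^2}2-\Big(\int\Big\|z-\frac{y+b}2\Big\|\,dm(z)\Big)^2 .$$
If $y$ lies in a convex member of $\cF$, then so does $(y+b)/2$. Hence Lemma
\ref{diametral} gives
\begin{equation}\label{rigid}
\lim_{y\to\cF}\int|q(z-y)-q(z-b)|\,dm(z)=0 .
\end{equation}

(i) Let $\tau(t)=\max\{-1,\min\{t,1\}\}$, and fix $N$ and $\e>0$. By
\eqref{superlinear}, Lemma \ref{covariance} applies to the identity mapping $W$
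with $\ell=2/\e$. Let $m$ be the resulting mean and $b=\int z\,dm(z)$. Use
\eqref{cov} with $n=0$ and $H(z)=\tau(Q_N(z-b)/\e)$. As
$t\,\tau(t/\e)\ge|t|-\e$, we obtain
$$\int\|Q_N(z-b)\|_1\,dm(z)\le2\e .$$
Since $\|Q_N(b-y)\|_1\le\int\|Q_N(z-y)\|_1\,dm(z)$, formula \eqref{rigid} shows
that
$$\limsup_{y\to\cF}\|Q_N(b-y)\|_1\le2\e .$$
In particular $\|Q_Nb\|_1\le2\e$, because $0\in K_0$. So
$\limsup_{y\to\cF}\|Q_Ny\|_1\le4\e$, which proves the first assertion.

If $y\in K_0$, then $Q_Ny=0$ for all $N$, while $Q_Ny\to y$ in $L_1$. Thus
$K_0=\{0\}$. All weak cluster points of $\cF$ lie in $K_0$, and the second
assertion follows from weak compactness.

(ii) We have $S=\sum_{N,k}q_{N,k}$, where
$q_{N,k}=2^{-N}c_k\|Q_N\cdot\|_{(2^{-k})}$. By (i), $q_{N,k}(z)\to0$ along
$\cF$. For fixed $y$, the difference $q_{N,k}(z-y)-q_{N,k}(z)$ therefore tends
to $q_{N,k}(y)$, and its absolute value never exceeds $q_{N,k}(y)$. Summing, we
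get
$$\lim_{z\to\cF}\big(S(z-y)-S(z)\big)=S(y).$$
Now \eqref{rigid} with $q=S$ and $b=0$ says that $S(y)\to0$ along $\cF$.
Together with (i) and \eqref{norm}, this gives $\|y\|-\|y\|_1\to0$ along $\cF$.

It remains to show that $\|z\|\to d$ along $\cG$. The upper limit is at most
$r(0)=d$. For fixed $k$, the vectors $T^kz$ tend weakly to $0$ as $z\to\cG$.
Hence
$$\|T^k0\|\le\liminf_{z\to\cG}\|T^k0-T^kz\|\le\liminf_{z\to\cG}\|z\|+\sigma_k.$$
By Lemma \ref{diametral}, $\LIM_k\|T^k0\|=d$. So the lower limit is at least
$d$.
\end{proof}

Denote by $\law(x)$ the distribution of $x\in L_1$. Convergence of
distributions will mean convergence of the integrals of all continuous functions
of at most linear growth. The set $K$ is weakly compact in $L_1$, hence
uniformly integrable. So $\{\law(x):x\in K\}$ is relatively compact in this
topology.

\begin{proposition}\label{twovalued}
If $d>0$, then along $\cG$ the distributions $\law(z)$ converge to a
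distribution with mean zero which is carried by one negative and one positive
number.
\end{proposition}

\begin{proof}
The functional $I(\rho,\rho')=\iint|s-t|\,d\rho(s)\,d\rho'(t)$ is jointly
continuous. For $x,z\in K$ the functions $E_Nx$ and $E^Nz$ are independent,
whence
$$\big|\,\|x-z\|_1-I(\law(x),\law(z))\big|\le2\|x-E_Nx\|_1+2\|Q_Nz\|_1 .$$
Let $\rho$ and $\rho'$ be any two cluster points of $\law(z)$ along $\cG$. By
Proposition \ref{asymptotic}(i), $I(\law(x),\rho')\le r(x)$ for every $x\in K$.
Thus $I(\rho,\rho')\le d$.

By Proposition \ref{asymptotic}(ii), both distributions have mean zero and
first absolute moment $d$. Let $\Delta$ and $\Delta'$ be the convex hulls of
their supports. Each contains $0$ in its interior. We have
$\int|s-t|\,d\rho'(t)\ge|s|$, with strict inequality when $s$ is interior to
$\Delta'$. Since $I(\rho,\rho')\le\int|s|\,d\rho(s)$, the measure $\rho$
vanishes on the interior of $\Delta'$. But $\rho$ has mass on both sides of
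$0$. So $\Delta'$ is bounded and $\Delta'\subset\Delta$.

By symmetry $\Delta=\Delta'$, and both measures are carried by the endpoints of
this interval. Having the same mean, they coincide.
\end{proof}

Suppose that $d>0$. After a dilation of $K$, and the corresponding conjugation
of $T$, the two numbers in Proposition \ref{twovalued} are $-\theta$ and
$1-\theta$, with $0<\theta<1$. We make this normalization. Then
$d=2\theta(1-\theta)$ and, with $\tau$ as above,
\begin{equation}\label{indicator}
\lim_{z\to\cG}\|z+\theta-\1_{\{z>0\}}\|_1=0,\qquad
\lim_{z\to\cG}\<z,\tau(z)\>=\theta(1-\theta)=\frac d2 .
\end{equation}

We now show that $T^n(z/2)$ is obtained, up to a small error, by switching
between $T^nz$ and $T^n0$. The essential point is that the switching set does
not depend on $z$.

\begin{proposition}\label{switching}
Let $d>0$ and $\eta>0$. For every sufficiently large $n$ there are $N\ge1$ and a
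set $R\subset\Omega$, depending only on $u_1,\dots,u_N$, such that
$d/4\le P(R)\le1-d/4$ and
\begin{equation}\label{switch}
\limsup_{z\to\cG}\big\|T^n(z/2)-\1_R\,T^nz-\1_{\Omega\setminus R}\,T^n0\big\|_1
\le\eta .
\end{equation}
\end{proposition}

\begin{proof}
Take $0<\e<1$ with $17\sqrt\e\le\eta$ and $21\sqrt\e\le d/4$. By Lemma
\ref{diametral}, Proposition \ref{asymptotic} and \eqref{indicator}, there is a
convex $F\in\cF$ such that, for all large $n$ and all $x\in F$,
$$\sigma_n<\e,\qquad r(x)<d+\e,\qquad\|T^nx\|_1>d-\e,\qquad
\|T^nx+\theta-\1_{A_x}\|_1<\e .$$
Here $A_x=\{T^nx>0\}$. Fix such an $n$, and note that $x/2\in F$ whenever
$x\in F$.

Let $y\in F$. Since $T^nz\to0$ weakly along $\cG$, there is $G_y\in\cG$,
contained in $F$, such that every $z\in G_y$ satisfies
$$\|z\|<d+\e,\qquad\|z-y\|<d+\e,\qquad\|T^n(y/2)-T^nz\|_1>d-\e .$$
For these $z$, using \eqref{sigma} and $\|\cdot\|_1\le\|\cdot\|$, we obtain
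\begin{equation}\label{three}
\begin{gathered}
P(A_{y/2}\triangle A_{z/2})\le\frac d2+4\e,\qquad
P(A_{z/2}\triangle A_z)\le\frac d2+4\e,\\
P(A_{y/2}\triangle A_z)\ge d-3\e .
\end{gathered}
\end{equation}
The third set is the symmetric difference of the first two. So the first two
meet in a set of measure at most $6\e$. The same holds with $0$ in place of
$y$, and
$$A_{y/2}\triangle A_0\subset(A_{y/2}\triangle A_{z/2})\cup(A_0\triangle A_{z/2}).$$
Consequently
\begin{equation}\label{forced}
P\big((A_{y/2}\triangle A_0)\cap(A_{z/2}\triangle A_z)\big)\le12\e,\qquad
z\in G_y\cap G_0 .
\end{equation}

Choose $y_1,y_2,\ldots\in F$ successively, for as long as possible, so that each
set $A_{y_i/2}\triangle A_0$ adds measure greater than $\sqrt\e$ to the union of
the preceding ones. The process stops after $p\le1/\sqrt\e$ steps. Let $R_0$ be
the union of these $p$ sets, and let
$G=G_0\cap G_{y_1}\cap\dots\cap G_{y_p}$. By the stopping rule and
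\eqref{forced}, every $z\in G$ satisfies
$$P\big((A_{z/2}\triangle A_0)\setminus R_0\big)\le\sqrt\e,\qquad
P\big((A_{z/2}\triangle A_z)\cap R_0\big)\le12\sqrt\e .$$
Take $N$ and a set $R$ depending on $u_1,\dots,u_N$ with
$P(R\triangle R_0)\le\sqrt\e$. For $z\in G$ we then have
\begin{equation}\label{onoff}
P\big((A_{z/2}\triangle A_0)\setminus R\big)\le2\sqrt\e,\qquad
P\big((A_{z/2}\triangle A_z)\cap R\big)\le13\sqrt\e .
\end{equation}
Hence the norm in \eqref{switch} is at most $15\sqrt\e+3\e$. This is at most
$17\sqrt\e\le\eta$, since $\sqrt\e\le d/84<2/3$.

By \eqref{three} with $y=0$, both $A_{z/2}\triangle A_0$ and
$A_{z/2}\triangle A_z$ have measure at least $d/2-7\e$. So \eqref{onoff} shows
that both $R$ and $\Omega\setminus R$ have measure at least
$d/2-20\sqrt\e\ge d/4$.
\end{proof}

We can now prove the existence theorem.

\begin{theorem}\label{existence}
Let $\psi$ be a concave gauge satisfying \eqref{superlinear}, let $K$ be a
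nonempty weakly compact convex subset of $X_\psi$, and let $T:K\to K$ be total
asymptotically nonexpansive. Suppose that
\begin{equation}\label{regular}
\liminf_{t\to0}\frac{\omega_{T^n}(t)}{\psi(t)}=0
\end{equation}
for infinitely many $n$. Then $T$ has a fixed point. This applies, in
particular, to every Lipschitz total asymptotically nonexpansive mapping, and so
to every asymptotically nonexpansive mapping.
\end{theorem}

\begin{proof}
Condition \eqref{regular} is preserved by the translation and the dilation made
above. We claim that $d=0$.

Assume that $d>0$, and put $\eta=d^2/64$. Choose $n$ satisfying \eqref{regular}
and so large that Proposition \ref{switching} applies. Let $N$ and $R$ be as in
that proposition, and put
$$Wz=T^n(z/2),\qquad\chi=\1_R-P(R),\qquad
g=Q_N(\1_{\Omega\setminus R}\,T^n0).$$
Then $d/4\le|\chi|\le1$ and $E^N\chi=0$. For every $x\in L_1$,
$$Q_N(\1_Rx)-\chi x=P(R)\,Q_Nx-E^N(\chi\,Q_Nx).$$
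The $L_1$-norm of the right side is at most $2\|Q_Nx\|_1$. For $x=T^nz$ this
bound tends to $0$ as $z\to\cG$, by Proposition \ref{asymptotic}(i). Applying
$Q_N$ in \eqref{switch}, we therefore get
$$\limsup_{z\to\cG}\|Q_NWz-\chi\,T^nz-g\|_1\le2\eta .$$
Let $m\in\cM$ be arbitrary, and let $\overline W=\int W\,dm$. Since
$\int T^nz\,dm(z)=0$, integration gives $\|Q_N\overline W-g\|_1\le2\eta$. Hence
\begin{equation}\label{copy}
\limsup_{z\to\cG}\|Q_N(Wz-\overline W)-\chi\,T^nz\|_1\le4\eta .
\end{equation}

Define $H(x)=(\operatorname{sign}\chi)\,\tau(x)$. Then $|H(x)|\le1$,
$\|H(x)-H(y)\|_1\le\|x-y\|$, and
$\<\chi x,H(x)\>\ge\frac d4\<x,\tau(x)\>$. From \eqref{indicator} and
\eqref{copy} we conclude that
$$\int\big\<Q_N(Wz-\overline W),H(T^nz)\big\>\,dm(z)
\ge\frac{d^2}8-4\eta=\frac{d^2}{16}$$
for every $m\in\cM$. But $\omega_W\le\omega_{T^n}$, so this contradicts Lemma
\ref{covariance} with $\ell=1$ and $\e=d^2/16$. The claim is proved.

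Thus $r(0)=0$. The sequence $\{T^k0\}$ is eventually in each member of $\cF$, so
$T^k0\to0$ in norm. By \eqref{regular}, some iterate $T^n$ is continuous, and
hence $T^n0=0$. Finally, $T0=T^{kn+1}0\to0$ as $k\to\infty$, which means that
$T0=0$.
\end{proof}

Example 1 shows that condition \eqref{regular} is sharp, and that no rate of
decay of $\mu_n$ can replace it.

\begin{theorem}\label{criterion}
Let $\psi$ be a concave gauge satisfying \eqref{superlinear}, and let $\phi$ be
any gauge. The space $X_\psi$ has the weak fixed point property for $\cT_\phi$
if and only if
\begin{equation}\label{threshold}
\liminf_{t\to0}\frac{\phi(t)}{\psi(t)}=0 .
\end{equation}
If \eqref{threshold} fails, then for every null sequence of positive numbers
$\mu_n$ there is a uniformly continuous mapping $T:B\to B$ without fixed points
such that
$$\|T^nf-T^ng\|\le\|f-g\|+\mu_n\phi(\|f-g\|),\qquad f,g\in B,\ n\ge1 .$$
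\end{theorem}

\begin{proof}
If $T$ is of class $\cT_\phi$, then $\omega_{T^n}(t)\le t+\mu_n\phi(t)$. So
\eqref{superlinear} and \eqref{threshold} imply \eqref{regular}, and Theorem
\ref{existence} applies.

Suppose that \eqref{threshold} fails. Then $\psi\le c\phi$ on $[0,1]$ for some
$c>0$. Choose $M_1\le M_2\le\cdots$ with $2^{3-M_n}c\le\mu_n$, and let $T$ be
the mapping \eqref{example}. It has no fixed point, and its domain $B$ is weakly
compact by Lemma \ref{space}(iii). For $f,g\in B$, the function $T^nf-T^ng$ is
bounded by $1$ and depends only on the $u_i$ with $i\ge M_n$. By Lemma
\ref{space}(i) and \eqref{isometry},
\begin{align*}
\|T^nf-T^ng\|&\le\|f-g\|_1+2^{3-M_n}\psi(\|f-g\|_1)\\
&\le\|f-g\|+\mu_n\phi(\|f-g\|).
\end{align*}
The case $n=1$ shows that $T$ is uniformly continuous.
\end{proof}

\begin{theorem}\label{classification}
For concave gauges $\phi$ and $\psi$ the following are equivalent.
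\begin{itemize}
\item[(i)] $\psi(t)=O(\phi(t))$ as $t\to0$.
\item[(ii)] Every mapping of class $\cT_\psi$ is of class $\cT_\phi$.
\item[(iii)] Every separable Banach space with the weak fixed point property for
$\cT_\phi$ has the weak fixed point property for $\cT_\psi$.
\end{itemize}
\end{theorem}

\begin{proof}
The domains are bounded, so (i) implies (ii). Clearly (ii) implies (iii).
Suppose that (i) fails, that is, \eqref{threshold} holds. By concavity,
$\phi(t)\ge\phi(1)t$ on $[0,1]$, so $\psi(t)/t$ is unbounded near $0$. This
ratio is monotone, and hence \eqref{superlinear} holds. By Theorem
\ref{criterion}, the separable space $X_\psi$ has the weak fixed point property
for $\cT_\phi$ and not for $\cT_\psi$.
\end{proof}

{\bf Remark.} Take $\phi(t)=t$ in Theorem \ref{classification} and use Lemma
\ref{gauges}(i). We obtain a dichotomy for an arbitrary gauge $\psi$. Either
every mapping of class $\cT_\psi$ is asymptotically nonexpansive, or there is a
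separable Banach space which has the weak fixed point property for
asymptotically nonexpansive mappings and fails it for $\cT_\psi$. By the result
of \cite{W} quoted in the Introduction, no such separation is possible for the
super fixed point properties.

\medskip
{\bf Remark.} Barroso and da Silva \cite{BdS} call $T$ asymptotically H\"older
nonexpansive if $\|T^nx-T^ny\|\le(1+\e_n)\|x-y\|^{\alpha_n}$, where
$\e_n\to0$, $0<\alpha_n\le1$ and $\alpha_n\to1$. Let $\psi$ be a concave gauge
equal to $t(2+\log(1/t))$ on $(0,1]$. For $0<t\le1$ and $0<\mu<1$ we have
$t+\mu\psi(t)\le(1+2\mu)t^{1-\mu}$. Apply this with $t=\|f-g\|_1$ in the proof
of Theorem \ref{criterion}. We see that, for this $\psi$, the space $X_\psi$
also separates their class from the asymptotically nonexpansive mappings.

\medskip
{\bf Remark.} The spaces $X_\psi$ are not reflexive. On functions of $u_1$ with
integral zero, the norm is equivalent to the Lorentz norm $\|\cdot\|_\psi$, so
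these functions span a subspace containing $\ell_1$. Our results concern weakly
compact sets. They do not decide whether the two fixed point properties can
differ in a reflexive space.

\begin{thebibliography}{99}

\bibitem{ACZ} Ya.I. Alber, C.E. Chidume, H. Zegeye, Approximating fixed points
of total asymptotically nonexpansive mappings, {\it Fixed Point Theory Appl.}
{\bf 2006} (2006), Article ID 10673.

\bibitem{A} D.E. Alspach, A fixed point free nonexpansive map, {\it Proc. Amer.
Math. Soc.} {\bf 82} (1981), 423--424.

\bibitem{BdS} C.S. Barroso, C.S.R. da Silva, Fixed point results for mappings of
asymptotically H\"older nonexpansive type, arXiv:2605.30678.

\bibitem{BKR} R.E. Bruck, T. Kuczumow, S. Reich, Convergence of iterates of
asymptotically nonexpansive mappings in Banach spaces with the uniform Opial
property, {\it Colloq. Math.} {\bf 65} (1993), 169--179.

\bibitem{DL} T. Dom\'{\i}nguez Benavides, P. Lorenzo, Fixed points for mappings
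of asymptotically nonexpansive type, arXiv:2201.02802.

\bibitem{G} K. Goebel, On the structure of minimal invariant sets for
nonexpansive mappings, {\it Ann. Univ. Mariae Curie-Sk{\l}odowska Sect. A}
{\bf 29} (1975), 73--77.

\bibitem{GK} K. Goebel, W.A. Kirk, A fixed point theorem for asymptotically
nonexpansive mappings, {\it Proc. Amer. Math. Soc.} {\bf 35} (1972), 171--174.

\bibitem{KR} N.J. Kalton, N.L. Randrianarivony, The coarse Lipschitz geometry of
$\ell_p\oplus\ell_q$, {\it Math. Ann.} {\bf 341} (2008), 223--237.

\bibitem{Kar} L.A. Karlovitz, Existence of fixed points of nonexpansive mappings
in a space without normal structure, {\it Pacific J. Math.} {\bf 66} (1976),
153--159.

\bibitem{KX} T.H. Kim, H.K. Xu, Remarks on asymptotically nonexpansive mappings,
{\it Nonlinear Anal.} {\bf 41} (2000), 405--415.

\bibitem{Kirk} W.A. Kirk, Fixed point theorems for non-Lipschitzian mappings of
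asymptotically nonexpansive type, {\it Israel J. Math.} {\bf 17} (1974),
339--346.

\bibitem{LS} G. Li, B. Sims, Fixed point theorems for mappings of asymptotically
nonexpansive type, {\it Nonlinear Anal.} {\bf 50} (2002), 1085--1091.

\bibitem{Mau} B. Maurey, Points fixes des contractions de certains faiblement
compacts de $L^1$, {\it S\'eminaire d'Analyse Fonctionnelle} 1980--1981,
Expos\'e VIII, \'Ecole Polytechnique, Palaiseau, 1981.

\bibitem{MS} F. Mukhamedov, M. Saburov, On unification of the strong convergence
theorems for a finite family of total asymptotically nonexpansive mappings in
Banach spaces, arXiv:1005.5072.

\bibitem{OAI} OpenAI, Fixed points of nonexpansive maps in reflexive Banach
spaces, preprint, September 2026, {\tt github.com/openai/math}.

\bibitem{W} A. Wi\'snicki, The super fixed point property for asymptotically
nonexpansive mappings, {\it Fund. Math.} {\bf 217} (2012), 265--277;
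arXiv:1203.6635.

\bibitem{Xu} H.K. Xu, Existence and convergence for fixed points of mappings of
asymptotically nonexpansive type, {\it Nonlinear Anal.} {\bf 16} (1991),
1139--1146.

\end{thebibliography}

\end{document}
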